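# A short proof of the Pang–Stewart existence theorem for differential variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Pang and Stewart proved that a finite-dimensional initial-value differential variational inequality (DVI) has a weak solution under any one of five conditions on its variational inequality (VI). In their setting the dynamics are affine in the algebraic variable, the VI is separable, the state-dependent data are Lipschitz continuous, and the input matrix is bounded. We give a short, self-contained proof of all five cases. Four follow from one growth estimate that is uniform in a regularization parameter, and the fifth reduces to one of these by the contraction principle. No differential inclusion, measurable selection, or set-valued fixed-point theorem is used. The same lemmas give subsequential convergence of Pang and Stewart's time-stepping scheme in all five cases, and shorten the analysis of their conic class of initial-value DVIs.

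## 1 Introduction

A DVI couples an ordinary differential equation (ODE) with a VI whose data depend on the state. Pang and Stewart [9] laid the foundations of the subject. Their main existence result, Theorem 6.1 of [9], provides a weak solution for five classes of problems in which the VI may have many solutions.

Their proof treats the DVI as a differential inclusion (DI). Four propositions show that the solution sets of the VI are nonempty, convex, and of linear growth. These rest on degree theory, Kakutani's theorem, and the structure theory of affine VIs. An existence theorem for DIs then produces the state, and Filippov's selection lemma recovers the algebraic variable. The DI route is also taken in later work, for instance on mixed VIs [7] and on stochastic problems [1].

The objective of this paper is a proof that needs none of this apparatus. Adding $\varepsilon u$ to a monotone VI turns the DVI into an ordinary ODE. A single argument bounds the solutions of the regularized VIs independently of $\varepsilon$ in all four monotone cases, after which we let $\varepsilon\downarrow0$. In the nonmonotone case, we show that the DVI coincides with a monotone DVI having different Lipschitz data. Besides elementary convexity and integration, we use only the theorems of Brouwer, Banach, Picard–Lindelöf, and Arzelà–Ascoli, Gronwall's inequality, and the weak sequential compactness of bounded closed convex sets in $L^2$.

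Several ingredients come from earlier work. The closest in method is that of Chen and Wang, who regularize DVIs both within time-stepping [2] and in continuous time, for a class of dynamic games [3]. Approximation by problems that reduce to ODEs also appears in [10, Chap. 5]. The passage to the limit is Minty's device [8], which Gwinner [5] applied to the stability of DVIs. Our growth estimate merges and shortens the normalization arguments of [9, Propositions 6.2–6.4], and the contraction estimate in Lemma 3.2 underlies [9, (6.13)]. Our contribution is to prove the one uniform estimate and to reduce the fifth case exactly to a monotone one, so that regularization alone yields the whole theorem. We know of no earlier proof of the full theorem along these lines.

### 1.1 Structure of paper

Section 2 gives the hypotheses. Sections 3 and 4 contain the entire existence proof, ending with Theorem 4.1. Section 5 is a supplement that derives the convergence results of [9, Theorems 7.1, 7.4 and 8.1] from the same lemmas. No result of [9] is used in any proof.

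## 2 Formulation of the problem

Let $K\subseteq\mathbb R^m$ be nonempty, closed and convex. For $H:K\to\mathbb R^m$, write
$$\mathrm{SOL}(K,H)\equiv\{u\in K:(z-u)^TH(u)\ge0\ \ \forall z\in K\}.$$
The map $H$ is *monotone* if $(u-u')^T(H(u)-H(u'))\ge0$ on $K$. It is *strongly monotone* with modulus $\eta>0$ if this quantity is at least $\eta\|u-u'\|^2$. We identify matrices with linear maps, and do not require positive semidefinite matrices to be symmetric.

Let $K_\infty$ be the recession cone of $K$, and let a star denote the dual cone. For a matrix $D$, put
$$\mathcal K(K,D)\equiv\{v\in K_\infty: Dv\in(K_\infty)^*,\ v^TDv=0\}.$$

### 2.1 Setting of the DVI

Let $\Omega\equiv[0,T]\times\mathbb R^n$ and $(f,B,G):\Omega\to\mathbb R^n\times\mathbb R^{n\times m}\times\mathbb R^m$. We consider
$$\dot x=f(t,x)+B(t,x)u,\qquad u\in\mathrm{SOL}(K,G(t,x)+F),\qquad x(0)=x^0. \tag{2.1}$$
As in [9], two assumptions are in force throughout:

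**(A)** $f$, $B$ and $G$ are Lipschitz continuous on $\Omega$;

**(B)** $B$ is bounded on $\Omega$.

A *weak solution* consists of an absolutely continuous $x$ with $x(0)=x^0$ and an integrable $K$-valued $u$ such that the ODE holds almost everywhere and
$$\int_0^T(\tilde u-u)^T\,[G(t,x)+F(u)]\,dt\ge0\quad\text{for all continuous }\tilde u:[0,T]\to K.$$
We call $(x,u)$ a *bounded solution* if $x$ is Lipschitz, $u\in L^\infty$, and (2.1) holds at almost every $t$. If $F$ is continuous on $K$, every bounded solution is a weak solution, because the integrand above is bounded and nonnegative.

### 2.2 The five conditions

**(a)** $F$ is continuous and monotone on $K$, and for some $u^{\rm ref}\in K$,
$$\liminf_{u\in K,\ \|u\|\to\infty}\frac{(u-u^{\rm ref})^TF(u)}{\|u\|^2}>0.$$

**(b)** $F=E^T\circ\Psi\circ E$, where the matrix $E$ satisfies $K_\infty\cap\ker E=\{0\}$ and $\Psi$ is continuous and strongly monotone on $EK$.

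**(c)** $F=D$ is a positive semidefinite matrix and $\mathcal K(K,D)=\{0\}$.

**(d)** $F=D$ is a positive semidefinite matrix, $K$ is a polyhedron containing $0$, and $G(\Omega)\subseteq\operatorname{int}\mathcal K(K,D)^*$.

**(e)** $F=D+\Phi$, where $(K,D)$ is as in (c), and there are positive constants with $L_VL'_\Phi<1$ such that
$$\|Du-Du'\|\le L_V\|r-r'\|\quad\text{whenever } u\in\mathrm{SOL}(K,r+D),\ u'\in\mathrm{SOL}(K,r'+D), \tag{2.2}$$
$$\|\Phi(u)-\Phi(u')\|\le L'_\Phi\|Du-Du'\|\quad\text{for all }u,u'\in K. \tag{2.3}$$

Each condition is implied by the one with the same letter in [9, Theorem 6.1]. In particular, (2.2), (2.3) and $L_VL'_\Phi<1$ spell out hypothesis (6.12) of [9], which is formulated in terms of a constant $L_V$ satisfying (2.2).

We have dropped some assumptions that our proof does not need. In (c), this is $0\in K$. In (e), these are the restriction to a polyhedron containing the origin or no lines, the "plus" property of $D$, and the growth condition (6.10) of [9].

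## 3 The static VI

We begin with a classical fact [4, 6], whose proof is included for completeness.

**Lemma 3.1** *Let $H:K\to\mathbb R^m$ be continuous and strongly monotone with modulus $\eta$. For every $q\in\mathbb R^m$, the set $\mathrm{SOL}(K,q+H)$ is a single point, and this point is a $(1/\eta)$-Lipschitz function of $q$.*

*Proof* If $u,u'$ are solutions for $q,q'$, adding their inequalities gives $\eta\|u-u'\|^2\le(u-u')^T(q'-q)$. It remains to prove existence.

Fix $a\in K$ and $s>\|q+H(a)\|/\eta$. Let $\Pi$ be the Euclidean projector onto $K_s\equiv\{z\in K:\|z-a\|\le s\}$. By Brouwer's theorem, $u\mapsto\Pi(u-q-H(u))$ has a fixed point $u\in K_s$, which means that $u\in\mathrm{SOL}(K_s,q+H)$. Testing with $a$ gives $\eta\|u-a\|^2\le(a-u)^T(q+H(a))$, so $\|u-a\|<s$. Every segment from $u$ to a point of $K$ therefore starts inside $K_s$. Hence $u\in\mathrm{SOL}(K,q+H)$. □

### 3.1 Uniform linear growth

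In cases (a)–(d), $F$ is continuous and monotone on $K$. For $\varepsilon>0$, Lemma 3.1 thus defines a Lipschitz map $S_\varepsilon$ by
$$\{S_\varepsilon(q)\}=\mathrm{SOL}(K,q+\varepsilon I+F).$$
Let $Q\equiv\mathbb R^m$ in cases (a)–(c), and $Q\equiv\operatorname{int}\mathcal K(K,D)^*$ in case (d). In each case $G(\Omega)\subseteq Q$.

**Proposition 3.1** *Under any one of* (a)–(d), *there is $\rho>0$ such that*
$$\|u\|\le\rho\,(1+\|q\|)\quad\text{for all }\varepsilon\in[0,1],\ q\in Q,\ u\in\mathrm{SOL}(K,q+\varepsilon I+F).$$

*Proof* Otherwise there are such triples $(\varepsilon_k,q_k,u_k)$ with $s_k\equiv\|u_k\|>k(1+\|q_k\|)$. Then $s_k\to\infty$ and $q_k/s_k\to0$. Along a subsequence, $\varepsilon_k\to\varepsilon$ and $u_k/s_k\to v$, where $v\in K_\infty$ and $\|v\|=1$. Testing the VI with any fixed $a\in K$ and dividing by $s_k^2$ gives
$$\limsup_{k\to\infty}\frac{(u_k-a)^TF(u_k)}{s_k^2}\le-\varepsilon\le0. \tag{3.1}$$
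With $a=u^{\rm ref}$, this contradicts (a).

Under (b), with $\eta$ the modulus of $\Psi$, we have
$$(u_k-a)^TF(u_k)\ge\eta\|E(u_k-a)\|^2+(u_k-a)^TF(a).$$
So (3.1) forces $Ev=0$, contradicting $K_\infty\cap\ker E=\{0\}$.

Under (c) or (d), (3.1) reads $v^TDv\le-\varepsilon$. Since $D$ is positive semidefinite, it follows that $\varepsilon=0$, $v^TDv=0$, and $D^Tv=-Dv$. Put
$$p_k\equiv q_k+\varepsilon_ku_k+Du_k,\qquad\text{so that}\qquad p_k/s_k\to Dv.$$
For $d\in K_\infty$, testing with $u_k+d$ gives $d^Tp_k\ge0$, and hence $d^TDv\ge0$. Thus $v\in\mathcal K(K,D)$, which contradicts (c).

Under (d), write $K=\{z:Az\le b\}$, where $b\ge0$ because $0\in K$. Along a further subsequence, all $u_k$ have the same set $J$ of active constraints. If $A_Jd\le0$, then $d$ is a feasible direction at every $u_k$, so again $d^Tp_k\ge0$ for all $k$, and $d^TDv\ge0$. This applies to $d=-v$, since $A_Jv=\lim b_J/s_k=0$. It also applies to $d=-u_k$, since $A_Ju_k=b_J\ge0$. Therefore
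$$v^Tp_k\le0\qquad\text{and}\qquad v^TDu_k=-u_k^TDv\ge0.$$
For large $k$ we also have $v^Tu_k>0$, so
$$v^Tq_k=v^Tp_k-\varepsilon_kv^Tu_k-v^TDu_k\le0.$$
But $q_k-\delta v\in\mathcal K(K,D)^*$ for some $\delta>0$, which gives $v^Tq_k\ge\delta$, a contradiction. □

### 3.2 Reduction of the nonmonotone case

**Lemma 3.2** *Under* (e), *there is a Lipschitz map $R:\mathbb R^m\to\mathbb R^m$ such that*
$$\mathrm{SOL}(K,q+F)=\mathrm{SOL}(K,R(q)+D)\quad\text{for all }q\in\mathbb R^m.$$

*Proof* Fix $r\in\mathbb R^m$. By case (c) of Proposition 3.1, the solution of the VI $(K,r+\varepsilon I+D)$ stays bounded as $\varepsilon\downarrow0$. Any cluster point lies in $\mathrm{SOL}(K,r+D)$, so this set is nonempty.

Define $\varphi(r)\equiv\Phi(u)$ for any $u$ in this set. By (2.2) and (2.3), $\varphi$ is well defined and is a contraction with constant $\kappa\equiv L_VL'_\Phi<1$. The equation $r=q+\varphi(r)$ therefore has a unique solution $R(q)$, and $\|R(q)-R(q')\|\le\|q-q'\|/(1-\kappa)$.

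If $u\in\mathrm{SOL}(K,R(q)+D)$, then $R(q)=q+\Phi(u)$, so $u\in\mathrm{SOL}(K,q+F)$. Conversely, let $u\in\mathrm{SOL}(K,q+F)$ and put $r\equiv q+\Phi(u)$. Then $u\in\mathrm{SOL}(K,r+D)$, so $r=q+\varphi(r)$, that is, $r=R(q)$. □

Consequently, a DVI of type (e) is the same problem as the DVI of type (c) in which $(G,F)$ is replaced by $(R\circ G,D)$. Assumptions (A) and (B) are preserved.

## 4 Existence of weak solutions

The next lemma passes to the limit in approximate solutions. Its alternative (ii) is needed only in Sect. 5.

**Lemma 4.1** *Let $x_k$ be absolutely continuous and $u_k$ measurable on $[0,T]$, both bounded uniformly in $k$ and $t$. Suppose that $x_k(0)=x^0$ and, almost everywhere,*
$$\dot x_k=f(t,x_k)+B(t,x_k)u_k+\alpha_k,\qquad u_k\in\mathrm{SOL}(K,G(t,x_k)+\beta_k+F),$$
*where $\alpha_k,\beta_k\to0$ in $L^\infty$. Then, along a subsequence, $x_k\to x$ uniformly and $u_k\rightharpoonup u$ weakly in $L^2$. Every such limit is a bounded solution of* (2.1), *provided that $F$ is continuous on $K$ and either*

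(i) *$F$ is monotone on $K$, or*

(ii) *$F(u_k)\to F(u)$ in $L^2$ along that subsequence.*

*Proof* The derivatives $\dot x_k$ are uniformly bounded, so the Arzelà–Ascoli theorem applies and $x$ is Lipschitz. For some $M$, all $u_k$ lie in
$$\{w\in L^2: w(t)\in K\text{ and }\|w(t)\|\le M\text{ a.e.}\}.$$
This set is bounded, closed and convex. Hence a weakly convergent subsequence exists, and its limit $u$ lies in the same set.

We use the fact that $\int y_k^Tu_k\,dt\to\int y^Tu\,dt$ whenever $y_k\to y$ in $L^2$. Applied to the integrated ODE, it gives
$$x(t)=x^0+\int_0^t[f(\tau,x)+B(\tau,x)u]\,d\tau.$$

Next, $q_k\equiv G(\cdot,x_k)+\beta_k$ tends to $q\equiv G(\cdot,x)$ in $L^\infty$. For every $z\in K$ and every measurable $Z\subseteq[0,T]$,
$$\int_Z(z-u_k)^T[q_k+F(u_k)]\,dt\ge0. \tag{4.1}$$
Under (i), this remains true with $F(z)$ in place of $F(u_k)$, and we may then let $k\to\infty$. Since $Z$ is arbitrary,
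$$(z-u(t))^T[q(t)+F(z)]\ge0\quad\text{for almost all }t.$$
By taking $z$ in a countable dense subset of $K$ and using continuity, we can choose the exceptional null set independently of $z$. Now replace $z$ by $u(t)+\lambda(z-u(t))$, divide by $\lambda$, and let $\lambda\downarrow0$. This yields $u(t)\in\mathrm{SOL}(K,q(t)+F)$.

Under (ii), let $k\to\infty$ directly in (4.1). The same choice of $Z$ and $z$ gives the conclusion. □

We can now prove the existence theorem, which contains [9, Theorem 6.1].

**Theorem 4.1** *Let $K$ be nonempty, closed and convex, and let* (A) *and* (B) *hold. Under any one of* (a)–(e), *the DVI* (2.1) *has a bounded solution, and hence a weak solution, for every $x^0\in\mathbb R^n$.*

*Proof* By Lemma 3.2, we may assume one of (a)–(d). For $\varepsilon\in(0,1]$, consider the ODE
$$\dot x=f(t,x)+B(t,x)\,S_\varepsilon(G(t,x)),\qquad x(0)=x^0.$$
Its right-hand side is locally Lipschitz. By (A), (B) and Proposition 3.1, its norm is at most $c(1+\|x\|)$, with $c$ independent of $\varepsilon$. By the Picard–Lindelöf theorem and Gronwall's inequality, a solution $x_\varepsilon$ exists on $[0,T]$ and satisfies
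$$1+\|x_\varepsilon(t)\|\le e^{cT}(1+\|x^0\|).$$
By Proposition 3.1 again, $u_\varepsilon\equiv S_\varepsilon(G(\cdot,x_\varepsilon))$ is bounded uniformly in $\varepsilon$. Moreover,
$$u_\varepsilon(t)\in\mathrm{SOL}\big(K,\ G(t,x_\varepsilon(t))+\varepsilon u_\varepsilon(t)+F\big).$$
Apply Lemma 4.1(i) with $\varepsilon=1/k$, $\alpha_k=0$ and $\beta_k=\varepsilon u_\varepsilon$. □

## 5 Convergence of time-stepping

Fix $\theta\in[0,1]$, and let $h=T/N$ and $t_i=ih$. The scheme of [9, (7.2)] computes, for $i=0,\dots,N-1$,
$$\begin{aligned}x^{i+1}&=x^i+h\,[f(t_{i+1},\theta x^i+(1-\theta)x^{i+1})+B(t_i,x^i)u^{i+1}],\\ u^{i+1}&\in\mathrm{SOL}(K,G(t_{i+1},x^{i+1})+F).\end{aligned} \tag{5.1}$$
Let $\hat x^h$ be the piecewise linear interpolant of the $x^i$, and let $\hat u^h\equiv u^{i+1}$ on $(t_i,t_{i+1}]$. We say that the scheme *converges subsequentially* if every sequence $h\downarrow0$ has a subsequence along which $\hat x^h$ converges uniformly and $\hat u^h$ converges weakly in $L^2$, and all such limits are bounded solutions of (2.1).

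The first result contains [9, Theorem 7.1], where the monotone alternative is restricted to linear $F$.

**Theorem 5.1** *Assume* (A) *and* (B). *Suppose that the iterates exist for all small $h$ and are bounded uniformly in $h$ and $i$. Then convergent subsequences as above exist. The scheme converges subsequentially if either*

(i) *$F$ is continuous and monotone on $K$, or*

(ii) *$F=\Psi\circ E$ with $E$ a matrix and $\Psi$ continuous, and $\|Eu^{i+1}-Eu^i\|\le ch$ for $1\le i<N$, with $c$ independent of $h$.*

*Proof* By (5.1), $\|x^{i+1}-x^i\|=O(h)$ uniformly in $i$. By (A), the interpolants therefore satisfy the hypotheses of Lemma 4.1 with errors $\alpha,\beta=O(h)$. This gives the subsequences and settles (i).

Under (ii), $E\hat u^h$ is within $ch$ of a $c$-Lipschitz function, namely the piecewise linear interpolant of the $Eu^i$, taken constant on $[0,h]$. Suppose $\hat u^h\rightharpoonup u$. By the Arzelà–Ascoli theorem, $E\hat u^h$ converges in $L^\infty$ along a further subsequence, necessarily to $Eu$. Hence $F(\hat u^h)\to F(u)$ in $L^\infty$, and Lemma 4.1(ii) applies. □

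From here on, $c$ and $C$ denote constants independent of $h$, $i$, $\varepsilon$ and $x^0$. To bound the iterates, it suffices to prove
$$\|u^{i+1}\|\le C(1+\|x^i\|+\|x^{i+1}\|). \tag{5.2}$$
Indeed, the bracket in (5.1) then has norm at most $c(1+\|x^i\|+\|x^{i+1}-x^i\|)$. For $ch\le1/2$, we get $\|x^{i+1}-x^i\|\le2ch(1+\|x^i\|)$, and so $1+\|x^i\|\le e^{2cT}(1+\|x^0\|)$. Consequently,
$$\|x^{i+1}\|+\|u^{i+1}\|+h^{-1}\|x^{i+1}-x^i\|\le C(1+\|x^0\|). \tag{5.3}$$

### 5.1 The five classes

The next result contains [9, Theorem 7.4]. That theorem treats its versions of (c)–(e), but in place of (a) and (b) it requires $F$ to be Lipschitz and strongly monotone. Its proof uses the Eilenberg–Montgomery theorem for acyclic maps. After regularization, Brouwer's theorem is enough.

**Theorem 5.2** *Assume* (A), (B), *and any one of* (a)–(e). *There is $\bar h>0$, independent of $x^0$, such that each step of* (5.1) *is solvable for $h\le\bar h$. For every choice of the iterates,* (5.3) *holds and the scheme converges subsequentially.*

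*Proof* By Lemma 3.2, we may assume one of (a)–(d). Given $x^i$ and $\varepsilon\in(0,1]$, consider the continuous map
$$y\mapsto x^i+h\,[f(t_{i+1},\theta x^i+(1-\theta)y)+B(t_i,x^i)S_\varepsilon(G(t_{i+1},y))].$$
By Proposition 3.1, the bracket has norm at most $c(1+\|x^i\|+\|y-x^i\|)$. For $ch\le1/2$, the map therefore sends the closed ball with center $x^i$ and radius $1+\|x^i\|$ into itself, and has a fixed point $y_\varepsilon$ there.

The pairs $(y_\varepsilon,S_\varepsilon(G(t_{i+1},y_\varepsilon)))$ are bounded, and any cluster point as $\varepsilon\downarrow0$ solves (5.1). Proposition 3.1 with $\varepsilon=0$ gives (5.2) for every solution of (5.1). Now use (5.3) and Theorem 5.1(i). □

### 5.2 A conic class

Finally, we treat the class of [9, Sect. 8], in which the VI may be unsolvable or have unbounded solution sets. Let $F=E^T\circ\Psi\circ E$, and consider two further conditions:

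**(D)** there is $\eta>0$ such that $u\mapsto G(t,r+B(t',x')u)$ is strongly monotone on $\mathbb R^m$ with modulus $\eta$, for all $(t,r),(t',x')\in\Omega$;

**(E)** $K=K_1+K_2$, where $K_1$ and $K_2$ are the orthogonal projections of $K$ onto $\ker E$ and $(\ker E)^\perp$.

The following result contains [9, Theorem 8.1]. The orthogonal splitting and the comparison of consecutive steps are taken from [9]. The proof is shorter because one component of $u$ is recognized as a fixed Lipschitz function of $G$.

**Theorem 5.3** *Let $K$ be a closed convex cone, and let $F=E^T\circ\Psi\circ E$ with $\Psi$ continuous and strongly monotone on $E\mathbb R^m$. Assume* (A), (B), (D) *and* (E). *There is $\bar h>0$ such that, whenever $\mathrm{SOL}(K,G(0,x^0)+F)$ contains a point $u^0$ and $h\le\bar h$, the iterates exist, are unique, and satisfy* (5.3) *and*
$$\|Eu^{i+1}-Eu^i\|\le Ch(1+\|x^0\|).$$
*For such $x^0$, the scheme converges subsequentially.*

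*Proof* Since $0\in K$, (E) gives $K_1=K\cap\ker E$ and $K_2=K\cap(\ker E)^\perp$, which are closed convex cones. For $p\in\ker E$ and $w\in(\ker E)^\perp$, we have $F(p+w)=F(w)\in(\ker E)^\perp$. Also, $F$ is strongly monotone on $(\ker E)^\perp$, where $E$ is injective. Hence
$$p+w\in\mathrm{SOL}(K,q+F)\iff p\in K_1,\quad q\in K_1^*,\quad p^Tq=0,\quad w=W(q), \tag{5.4}$$
where $W$ is the Lipschitz solution map of the VI $(K_2,q+F)$ given by Lemma 3.1.

Fix $x^i$. For small $h$, the contraction principle solves the first line of (5.1) uniquely as $x^{i+1}=X(u^{i+1})$, where
$$\|X(u)-X(u')\|\le Ch\|u-u'\|,\qquad\|X(u)-x^i\|\le Ch(1+\|x^i\|+\|u\|).$$
By the same equation, $X(u)-hB(t_i,x^i)u$ is Lipschitz in $u$ with constant $Ch^2$. So (D) shows that $g(u)\equiv G(t_{i+1},X(u))$ is strongly monotone with modulus $\eta h-Ch^2\ge\eta h/2$ for small $h$. Lemma 3.1, applied to $g+F$, gives a unique $u^{i+1}$.

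Write $u^{i+1}=p+w$ as in (5.4), and put $q^i\equiv G(t_i,x^i)$. Since $w=W(q^{i+1})$, we have $\|w\|\le C(1+\|x^{i+1}\|)$. Applying (5.4) to $u^{i+1}$ and to $u^i$ gives $p^Tg(p+w)=0\le p^Tq^i$. Therefore
$$\tfrac12\eta h\|p\|^2\le p^T[g(p+w)-g(w)]\le p^T[q^i-g(w)]\le Ch\|p\|(1+\|x^i\|+\|w\|).$$
This proves (5.2), and hence (5.3). The bound on $\|Eu^{i+1}-Eu^i\|$ follows from (5.3) and $Eu^i=EW(q^i)$. Since $F$ is monotone, Theorem 5.1(i) completes the proof. □

## 6 Concluding remarks

The existence theorem of Pang and Stewart rests on one estimate, Proposition 3.1, combined with a contraction and a weak limit. Convexity of the VI solution sets never has to be established, and the algebraic variable is measurable because it is constructed as a limit in $L^2$. The same estimate controls the time-stepping scheme under all five conditions. We have treated only initial-value problems, and have not addressed the boundary-value results of [9, Sects. 9 and 10].
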